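\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\DC}[1]{\Delta^{C}_{#1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title[Gauss-Newton Iterates Need Not Converge]{Gauss-Newton Iterates Need Not Converge in Semialgebraic Convex-Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the iterates of the descent methods of Burke and Engle, whose cluster points are stationary, converge when the data are semialgebraic. They need not. We give a quartic polynomial, convex on the set of $3\times3$ positive semidefinite matrices of unit trace, for which the Gauss-Newton directions with inactive radius (here the Frank-Wolfe directions) have the following property. From almost every starting point, no choice of step sizes makes the iterates converge to a minimizer. We then determine how short the directions must be to restore convergence. If they are bounded and $O(|\Delta f|^\gamma)$, where $|\Delta f|$ is the predicted decrease, then bounded Armijo sequences converge for $\gamma>0$ when the model minorizes the objective or the convex data are polyhedral, and for $\gamma\ge1/2$ when the Jacobian is locally Lipschitz. Examples show that none of these three ranges can be enlarged.
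\end{abstract}

\maketitle

\section{Introduction}

We study the sequences that descent methods produce on the problem
\begin{equation}\tag{$\cP$}\label{P}
\underset{x\in\R^n}{\text{minimize}}\quad f(x):=h(c(x))+g(x),
\end{equation}
with $h:\R^m\to\R$ convex, $c:\R^n\to\R^m$ continuously differentiable, and $g$ a closed proper convex function. The updates are $x^{k+1}=x^k+t_kd^k$, and $d^k$ comes from the Gauss-Newton subproblem
\begin{equation}\tag{$\cP_k$}\label{Pk}
\underset{\|d\|\le\eta_k}{\text{minimize}}\quad
\Delta f(x^k;d):=h(c(x^k)+\nabla c(x^k)d)+g(x^k+d)-f(x^k).
\end{equation}
Burke and Engle \cite{BE}, extending \cite{Burke}, analyze a backtracking method, a weak Wolfe method and a trust-region method of this kind. In each case their final conclusion is that cluster points are stationary \cite[Corollaries 4.1, 5.1, 6.1]{BE}.

For semialgebraic data one expects more, because the Kurdyka-{\L}ojasiewicz inequality \cite{Kurdyka} upgrades such conclusions to convergence of the whole sequence for the nearest relatives of these methods. This is known for smooth line search and trust-region methods \cite{AMA,NR}, proximal gradient methods \cite{ABS}, and Gauss-Newton methods with a proximal term \cite{BP16,Pauwels}. See also \cite{LT,OM,ZOM} for later developments and \cite{Noll} for nonsmooth trust regions.

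We show that the upgrade fails for \ref{Pk}, and we measure by how much. The line search theorems in \cite{BE} assume bounded directions. This is the case $\gamma=0$ of the condition
\begin{equation}\tag{$D_\gamma$}\label{D}
\|d^k\|\le M\min\{1,\ |\Delta f(x^k;d^k)|^\gamma\}\qquad\text{for all }k.
\end{equation}
For semialgebraic data, bounded iterates and Armijo steps, \eqref{D} guarantees convergence of the iterates
\begin{enumerate}[label=(\alph*)]
\item exactly when $\gamma>0$, among problems whose model minorizes $f$;
\item exactly when $\gamma>0$, among problems with polyhedral $h$ and $g$;
\item exactly when $\gamma\ge1/2$, among all problems with locally Lipschitz $\nabla c$.
\end{enumerate}
Sufficiency is Theorem \ref{thm:length}. Necessity follows from the examples in Theorems \ref{thm:convex}, \ref{thm:poly} and \ref{thm:eig}. Each has a polynomial map $c$, compact level sets, and a set of bad starting points that is open in $\dom g$. The subproblems are solved exactly, and no example depends on how ties are broken. The example for (b) concerns the two line searches of \cite{BE}. The examples for (a) and (c) defeat every monotone line search, even one with full knowledge of the problem. They also apply to the trust-region method with zero model Hessians.

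The example for (a) minimizes a smooth convex function over a compact convex set, with the radius inactive, so the iteration is that of Frank and Wolfe \cite{FW}. The closest earlier work is by Bolte, Combettes and Pauwels \cite{BCP}, who showed that Frank-Wolfe iterates may fail to converge under the open-loop, closed-loop and line search rules. Their objectives are built for those rules by interpolating infinitely many level sets, as in \cite{BP22}. Ours is a quartic polynomial with quadratic growth, and it serves for all step size sequences and almost all starting points. We know of no earlier example with these properties. Circling a set of minimizers is a classical mode of failure for nonanalytic gradient flows (see \cite{AMA}), and R\'{\i}os-Zertuche \cite{RZ} exhibits it for the subgradient method, which does not enforce descent.

\section{Notation}

The norm $\|\cdot\|$ in \ref{Pk} is arbitrary but fixed, and $|\cdot|$ is the Euclidean norm. We identify $\C$ with $\R^2$ and put $|y|_1:=|\re y|+|\im y|$. The indicator function of a set $C$ is $\delta(\cdot\,|\,C)$. As in \cite{BE},
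\[
\DC{\eta}f(x):=\inf_{\|d\|\le\eta}\Delta f(x;d),
\]
and $x\in\dom g$ is \emph{stationary} if $\Delta f(x;\cdot)\ge0$. The function $\Delta f(x;\cdot)$ is convex and vanishes at $0$. If $\nabla c$ is locally Lipschitz, then for each bounded subset of $\dom g$ there is an $L>0$ with
\begin{equation}\label{quad}
|f(x+e)-f(x)-\Delta f(x;e)|\le L|e|^2
\end{equation}
whenever $x$ and $x+e$ lie in that subset.

We use three standard facts about semialgebraic sets \cite{BCR,DM}. A set defined by a first-order formula from semialgebraic data is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function $\phi:(0,s_0)\to\R$ is given near $0$ by a convergent Puiseux series, which may be differentiated termwise. By the last fact, as $s\searrow0$,
\begin{equation}\label{puiseux}
s\phi'(s)=O(|\phi(s)|),\quad\text{and, if $\phi$ is bounded, $\phi$ has a limit and } s\phi'(s)\to0.
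\end{equation}

\section{Properties of Gauss-Newton Sequences}

\begin{definition}
A \emph{Gauss-Newton sequence} is a sequence $x^{k+1}=x^k+t_kd^k$ in $\dom g$ in which $t_k\ge0$ and $d^k$ is an exact solution of \ref{Pk}.
\end{definition}

The methods of \cite{BE} choose $t_k$ as follows. Fix $0<\sigma_1<\sigma_2<1$ and $\theta,\mu\in(0,1)$. The Armijo condition is
\begin{equation}\tag{A}\label{A}
f(x+td)\le f(x)+\sigma_1t\,\Delta f(x;d).
\end{equation}
\begin{itemize}[leftmargin=4em]
\item[(BT)] Backtracking returns the first of $1,\theta,\theta^2,\dots$ that satisfies \eqref{A}.
\item[(WW)] The weak Wolfe search starts at $t=1$ with the bracket $[0,\infty)$. A trial step that violates \eqref{A} becomes the upper end of the bracket. One that satisfies \eqref{A} is returned if $\Delta f(x+td;\mu d)\ge\mu\sigma_2\Delta f(x;d)$, and otherwise becomes the lower end. The next trial is the midpoint, or $2t$ while the bracket is unbounded. In our examples this search terminates by \cite[Lemma 5.2]{BE}.
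\item[(TR)] The trust-region method \cite[Algorithm 4]{BE}, which we use with $H_k=0$ and exact subproblem solutions, has $t_k\in\{0,1\}$. It has a parameter $\beta_2\in(0,1)$ such that $t_k=1$ and $\eta_{k+1}\ge\eta_k$ whenever $f(x^k+d^k)-f(x^k)\le\beta_2\Delta f(x^k;d^k)$.
\end{itemize}
Replacing $f$ by $f(\cdot/R)$, and multiplying $x^0$ and all radii by $R$, multiplies the iterates by $R$ and leaves the step sizes unchanged. Thus the particular size of the radii in the examples below is only a normalization.

\begin{lemma}\label{lem:step}
Let $\Delta f(x;d)<0$, and let \eqref{quad} hold for $e=td$, $0\le t\le1$. Put $\kappa_0:=(1-\sigma_1)\min\{\theta,\frac12\}$. A step returned by {\rm(BT)} or {\rm(WW)} satisfies
\[
t\ge\min\Big\{1,\ \frac{\kappa_0|\Delta f(x;d)|}{L|d|^2}\Big\},
\]
and $t\ge1$ if and only if the unit step satisfies \eqref{A}.
\end{lemma}

\begin{proof}
By \eqref{quad} and convexity, \eqref{A} holds for all $t\le\min\{1,(1-\sigma_1)|\Delta f(x;d)|/(L|d|^2)\}$. Until \eqref{A} first holds, (BT) multiplies the trial step by $\theta$ and (WW) halves it. Neither search returns a step below a trial that satisfies \eqref{A}, or at or above a trial that violates it.
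\end{proof}

The next theorem allows the inexact solutions used in \cite{BE}. Its proof adapts Kurdyka's device of following a curve of worst points through the level sets \cite{Kurdyka}.

\begin{theorem}\label{thm:length}
Let $h$, $c$, $g$ be semialgebraic and $\beta\in(0,1]$. Let $x^{k+1}=x^k+t_kd^k$ be a bounded sequence in $\dom g$ such that $t_k>0$ satisfies \eqref{A},
\[
\|d^k\|\le\eta_k,\qquad \Delta f(x^k;d^k)\le\beta\DC{\eta_k}f(x^k)<0,
\]
and \eqref{D} holds. Then $\sum_k|x^{k+1}-x^k|<\infty$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\gamma>0$, and $\Delta f(x;e)\le f(x+e)-f(x)$ whenever $x,x+e\in\dom g$;
\item $\gamma>0$, and $h$ and $g$ are polyhedral;
\item $\gamma\ge1/2$, and $\nabla c$ is locally Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}
Lowering $\gamma$ preserves \eqref{D}, so we take $\gamma\in(0,\frac12]$ rational, with $\gamma=\frac12$ in case (c). The values $f(x^k)$ decrease strictly to a finite limit $f^*$. Put $s_k:=f(x^k)-f^*>0$.

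Convexity gives $\Delta f(x^k;e)\ge\max\{1,\|e\|/\eta_k\}\DC{\eta_k}f(x^k)$ for every $e$. Hence there is a constant $C$ such that every pair $(x,d)=(x^k,d^k)$ satisfies
\begin{equation}\label{Omega}
\begin{gathered}
x\in\dom g,\quad |x|\le C,\quad \Delta f(x;d)<0,\quad |d|\le C|\Delta f(x;d)|^\gamma,\\
\Delta f(x;e)\ge-C\big(1+|e|/|d|\big)\,|\Delta f(x;d)|\quad\text{for all }e.
\end{gathered}
\end{equation}
Let $\Psi(s)$ be the infimum of $|\Delta f(x;d)|/|d|$ over all pairs that satisfy \eqref{Omega} and $f(x)=f^*+s$. This function is semialgebraic and finite at each $s_k$, so it is finite for all small $s>0$.

We claim that $\Psi(s)/s\to\infty$ as $s\searrow0$. Granting this, the Puiseux expansion gives $\alpha\in(0,1)$ with $\Psi(s)\ge s^\alpha$ for small $s$. By \eqref{A}, for large $k$,
\[
\sigma_1|x^{k+1}-x^k|\le\frac{s_k-s_{k+1}}{s_k^\alpha}\le\int_{s_{k+1}}^{s_k}s^{-\alpha}\,ds,
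\]
and the theorem follows.

Suppose the claim is false. Then $\Psi(s)<C_1s$ for some $C_1$ and all small $s$. Select a semialgebraic curve $(x(s),d(s))$ that satisfies \eqref{Omega}, $f(x(s))=f^*+s$, and $|\Delta f(x(s);d(s))|\le C_1s|d(s)|$. Along it, $|\Delta f(x(s);d(s))|^{1-\gamma}\le CC_1s$. The second line of \eqref{Omega} therefore yields a constant $C_2$ with
\begin{equation}\label{flat}
\Delta f(x(s);e)\ge-C_2\big(s^{1/(1-\gamma)}+s|e|\big)\quad\text{for all $e$ and all small $s$}.
\end{equation}
By \eqref{puiseux}, $x(s)$ has a limit and $sx'(s)\to0$. In each case we find an $e$ that violates \eqref{flat}.

(a) Take $e=x(s/2)-x(s)$. The left side of \eqref{flat} is at most $-s/2$. The right side is $o(s)$, since $e\to0$ and $\gamma>0$.

(b) Write $f=\max_if_i+\delta(\cdot\,|\,P)$, where the finitely many $f_i$ are affine functions of $(c(x),x)$, and $P$ is defined by finitely many affine inequalities $\ell_j\ge0$. Then
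\[
\Delta f(x;e)=\max_i\{f_i(x)+\nabla f_i(x)^\top e\}-f(x)+\delta(x+e\,|\,P).
\]
The functions $q_i(s):=f^*+s-f_i(x(s))$ and $p_j(s):=\ell_j(x(s))$ are nonnegative and semialgebraic. By \eqref{puiseux} there is a $\tau>0$ with $\tau s|q_i'|\le q_i$ and $\tau s|p_j'|\le p_j$ for small $s$. For $e=-\tau sx'(s)$,
\[
\ell_j(x+e)=p_j-\tau sp_j'\ge0,\qquad
f_i(x)+\nabla f_i(x)^\top e-f(x)=-q_i-\tau s(1-q_i')\le-\tau s .
\]
So the left side of \eqref{flat} is at most $-\tau s$, while the right side is again $o(s)$.

(c) Take $e=x(s-2C_2s^2)-x(s)$. Since $sx'(s)\to0$, we have $|e|=o(s)$. By \eqref{quad}, the left side of \eqref{flat} is at most $-2C_2s^2+o(s^2)$. The right side is $-C_2s^2+o(s^2)$.
\end{proof}

Condition $(D_{1/2})$ can be enforced through the radius without losing stationarity of the limit.

\begin{corollary}
Let $h$, $c$, $g$ be semialgebraic and $\nabla c$ locally Lipschitz. Consider a bounded Gauss-Newton sequence of nonstationary points with steps from {\rm(BT)}, in which $\eta_k$ is the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta^2\le|\DC{\eta}f(x^k)|$. Then $x^k$ converges to a stationary point.
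\end{corollary}

\begin{proof}
The radius exists because $|\DC{\eta}f|\ge\eta|\DC{1}f|$ for $\eta\le1$. It enforces $(D_{1/2})$, so $x^k\to\bar x$, and $\bar x\in\dom g$ since $f$ is closed. By Lemma \ref{lem:step} the steps are bounded away from zero. Hence $\Delta f(x^k;d^k)\to0$ and $\eta_k\to0$. For large $k$,
\[
2\eta_k|\DC{1}f(x^k)|\le|\DC{2\eta_k}f(x^k)|<4\eta_k^2,
\]
so $\DC{1}f(x^k)\to0$. If $\|e\|<1$, closedness of $g$ gives $\Delta f(\bar x;e)\ge\limsup_k\Delta f(x^k;\bar x+e-x^k)\ge0$.
\end{proof}

\section{Nonconvergence for Convex Minimization}

Let $\cS$ be the set of real symmetric positive semidefinite $3\times3$ matrices with $\tr X=1$. We use the linear functions
\[
r:=X_{11},\qquad u:=X_{12}+iX_{13},\qquad z:=X_{22}-X_{33}+2iX_{23}.
\]
On $\cS$ they satisfy $|u|^2\le r(1-r)$ and $|z|\le1$. Fix $\eps=1/100$ and $K\ge2000$. Let $h$ be the identity on $\R$, let $g=\delta(\cdot\,|\,\cS)$, and let
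\begin{equation}\label{quartic}
c(X):=Kr+(1+2\eps^2|z|^2)|u|^2-\eps\im(\bar zu^2).
\end{equation}
The last term will force $u$ to rotate as it shrinks. The coordinate $z$ then follows the direction of $u^2$, however small $u$ becomes.

\begin{lemma}
The polynomial $c$ is convex on $\cS$. Its minimum over $\cS$ is $0$, attained exactly on the face $F=\{X\in\cS\mid r=0\}$. In the Frobenius norm, $c(X)\ge\frac K2\operatorname{dist}(X,F)^2$ on $\cS$.
\end{lemma}

\begin{proof}
For $|z|\le1$, half the second derivative of $c$ in a direction with components $\dot u,\dot z$ is at least
\[
(1-\eps)|\dot u|^2-2\eps(1+4\eps)|u||\dot u||\dot z|+2\eps^2|u|^2|\dot z|^2 .
\]
This is nonnegative because $(1+4\eps)^2\le2(1-\eps)$. Next, $c\ge Kr+0.99|u|^2$ on $\cS$, and $c=0$ on $F$. Finally, set the first row and column of $X$ to zero and add $r/2$ to the other two diagonal entries. The result lies in $F$, at squared distance $\frac32r^2+2|u|^2\le2r$ from $X$.
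\end{proof}

In particular, the model minorizes $f$, as in Theorem \ref{thm:length}(a).

\begin{lemma}\label{lem:vertex}
Let $X\in\cS$ have $u=|u|e^{i\vartheta}\ne0$. Then $\langle\nabla c(X),\cdot\rangle$ has a unique minimizer $\hat X$ over $\cS$. It has rank one, its coordinates satisfy $\hat r\le|u|^2/K^2$, and
\[
\hat u=\kappa e^{i\phi}u,\qquad \frac1{2K}\le\kappa\le\frac1K,\qquad \Big|\phi-\frac{3\pi}4\Big|\le0.04,\qquad |\hat z+ie^{2i\vartheta}|\le0.08 .
\]
Moreover, $|\Delta f(X;\hat X-X)|\le(K+3)r$.
\end{lemma}

\begin{proof}
The gradients of \eqref{quartic} in $u$ and in $z$ are
\[
p=2(1+2\eps^2|z|^2)u-2i\eps z\bar u,\qquad G=i\eps u^2+4\eps^2|u|^2z .
\]
Thus $|p-2u|\le0.0204|u|$ and $|G-i\eps u^2|\le0.04\,\eps|u|^2$. In particular, $0.0096|u|^2\le|G|\le0.0104|u|^2$. Let $\omega$ be the square root of $-G/|G|$ whose argument is within $0.021$ of $\vartheta-\pi/4$. The argument of $\bar\omega p=:p_1+ip_2$ is within $0.032$ of $\pi/4$, so
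\[
1.35|u|\le p_1,\,p_2\le1.48|u| .
\]
Write a unit vector $v\in\R^3$ as $v_1=\rho$, $v_2+iv_3=q=\omega(a+ib)$. The matrix $vv^\top$ has coordinates $(\rho^2,\rho q,q^2)$, so
\[
\langle\nabla c(X),vv^\top\rangle=K\rho^2+\rho(p_1a+p_2b)-|G|(a^2-b^2).
\]
Let $-\lambda$ be the least eigenvalue of this quadratic form in $(\rho,a,b)$. Testing $(0,1,0)$ and completing the square in $\rho$ give
\[
|G|\le\lambda\le|G|+|p|^2/(4K)\le0.011|u|^2 .
\]
The third and first eigenvector equations read
\[
b=-\frac{p_2\,\rho}{2(|G|+\lambda)},\qquad D\rho=-\frac{p_1a}{2},\qquad\text{where }
D:=K+\lambda-\frac{p_2^2}{4(|G|+\lambda)} .
\]
Since $1.48^2/(8\cdot0.0096)<29$, we have $K-29\le D\le K+1$. So $a$ determines $\rho$ and $b$. The eigenvalue is therefore simple, and $\hat X=vv^\top$ is the unique minimizer.

Normalize $v$ so that $a>0$. The same equations give $|b|/a\le29/D\le0.015$ and $0<-\rho\le|u|/K$. Hence $a\ge0.99$, and then $-\rho\ge0.66|u|/K$. The argument of $q$ is within $0.036$ of $\vartheta-\pi/4$. The claims about $\hat r=\rho^2$, $\hat u=\rho q$ and $\hat z=q^2$ follow. Finally,
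\[
|\Delta f(X;\hat X-X)|=Kr+\re(\bar pu)+\re(\bar Gz)+\lambda\le Kr+3|u|^2\le(K+3)r.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:convex}
Let $\{X^k\}$ be any Gauss-Newton sequence for \eqref{quartic} in which $u_0\ne0$ and every $\eta_k$ is at least the diameter of $\cS$. Then every subproblem has a unique solution, and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\sum_kt_k<\infty$, and $X^k$ converges to a point that is not a minimizer;
\item $\sum_kt_k=\infty$, and $\limsup_{k,l\to\infty}|z_k-z_l|\ge1/600$.
\end{enumerate}
In particular, no choice of step sizes makes $X^k$ converge to a minimizer.
\end{theorem}

\begin{proof}
Suppose $u_k\ne0$. By Lemma \ref{lem:vertex}, $d^k=\hat X^k-X^k\ne0$. Since $\hat X^k$ is an extreme point of $\cS$, feasibility forces $t_k\le1$. We have
\[
u_{k+1}=w_ku_k,\qquad w_k:=1-t_k+t_k\kappa_ke^{i\phi_k},\qquad z_{k+1}-z_k=t_k(\hat z_k-z_k).
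\]
Here $|w_k|\le1$ and $\im w_k\ge t_k/(4K)$. So $w_k\neq0$, and by induction no $u_k$ vanishes.

If $\sum t_k<\infty$, then $X^k$ converges. Since $|w_k|\ge1-2t_k$, the limit has $u\ne0$. This is (a).

Now let $\sum t_k=\infty$. Choose arguments $\vartheta_k$ of $u_k$ with $\vartheta_{k+1}-\vartheta_k=\arg w_k\in[0,\phi_k]$. Then
\begin{equation}\label{angle}
\frac{t_k}{4K}\le\vartheta_{k+1}-\vartheta_k\le\min\Big\{2\pi t_k,\ \frac{3\pi}4+0.04\Big\}.
\end{equation}
The bound $2\pi t_k$ is clear for $t_k>1/2$. For $t_k\le1/2$ it follows from $\re w_k\ge1/4$ and $\im w_k\le t_k/K$.

Assume that $|z_j-z_l|<1/600$ for all $j,l\ge k_0$, and put $z^*:=z_{k_0}$. By \eqref{angle}, the points $\zeta_k:=-ie^{2i\vartheta_k}$ go around the unit circle infinitely often, in increments smaller than $5\pi/3$. Fix a ray from the origin that contains $z^*$. The unit vectors at angle at least $\pi/6$ from this ray form an arc of length $5\pi/3$. Hence some $k\ge k_0$ has $\zeta_k$ in this arc, and so $|\zeta_k-z^*|\ge1/2$.

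Let $l$ be the first index with $\vartheta_l>\vartheta_k+0.05$. For $k\le j<l$,
\[
|(\hat z_j-z_j)-(\zeta_k-z^*)|\le|\hat z_j-\zeta_j|+|\zeta_j-\zeta_k|+|z_j-z^*|\le0.08+0.1+\tfrac1{600}<\tfrac14 .
\]
Thus each $\hat z_j-z_j$ has a component of at least $1/4$ in the direction of $\zeta_k-z^*$. By \eqref{angle},
\[
|z_l-z_k|\ge\frac14\sum_{j=k}^{l-1}t_j\ge\frac{\vartheta_l-\vartheta_k}{8\pi}>\frac1{600},
\]
a contradiction. This proves (b).
\end{proof}

\begin{corollary}
Let $u_0\ne0$. Apply {\rm(BT)} or {\rm(WW)} with exact directions and radii at least the diameter of $\cS$. Alternatively, apply {\rm(TR)} with such an initial radius, where $K$ is chosen so that $K/(K+3)\ge\beta_2$. Then $f(X^k)\to\min f$, but $X^k$ does not converge.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:vertex}, $c(\hat X)\le(K+2)|u|^2/K^2\le0.99|u|^2$. So a unit step lowers $c$ by at least $Kr$, which is at least $K/(K+3)$ times the predicted decrease. Hence (TR) accepts every step and never reduces the radius, and $\Delta f(X^k;d^k)\to0$. For the line searches the same limit follows from Lemma \ref{lem:step} and \eqref{A}. By convexity, $0\le f(X^k)\le|\Delta f(X^k;d^k)|$. This excludes case (a) of Theorem \ref{thm:convex}.
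\end{proof}

\begin{remark}
The polynomial \eqref{quartic} is convex on $\cS$ but not on the whole space, and the proof uses the curvature of $\cS$. We make no claim about Frank-Wolfe iterates on polytopes.
\end{remark}

\section{Nonconvergence for Polyhedral-Composite Minimization}

We turn to the classical setting, in which $h$ is polyhedral, $g=0$, and the radius constraint is active. For $x=(z,w)\in\C\times\R$ define
\begin{equation}\label{polyex}
\begin{gathered}
\xi(x):=|z|^2-1+iw,\qquad c(x):=(z\,\xi(x),\ \xi(x)),\\
h(y,\xi):=\max\{4|y|_1+\im\xi,\ |\xi|_1-\tfrac14\}.
\end{gathered}
\end{equation}
The function $f=h\circ c$ is coercive. If $f(x)\le1/4$, then $|\xi(x)|\le1/2$. Moreover,
\begin{equation}\label{sharp}
|\xi(x)|\le f(x)\le8|\xi(x)|\qquad\text{whenever }|\xi(x)|\le1/2 .
\end{equation}
So the minimizers form the circle $\Gamma=\{|z|=1,\ w=0\}$. Let $\Sigma$ be the open convex cone $\{\xi\in\C\mid|\im\xi|<\re\xi\}$.

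\begin{lemma}\label{lem:tangent}
Let $\xi=\xi(x)\in\Sigma$, let $d$ minimize $\Delta f(x;\cdot)$ subject to $\|d\|\le\eta$, and put $b_0:=\eta/\|(iz,0)\|$ and $\tilde\xi:=\xi+\nabla\xi(x)d$. As $\xi\to0$, uniformly for $\eta$ in a compact subset of $(0,\infty)$,
\[
d=b_0(iz,0)+O(|\xi|),\qquad\tilde\xi=-ib_0\xi+O(|\xi|^2),
\]
and eventually $\Delta f(x;d)\le-f(x)$.
\end{lemma}

\begin{proof}
Write a general direction as $d=(z(a+ib),d_w)$. Then $\tilde\xi=\xi+2|z|^2a+id_w$, so $(\tilde\xi,b)$ are coordinates for $d$, with
\[
a=O(|\tilde\xi-\xi|),\qquad d=b(iz,0)+O(|\tilde\xi-\xi|).
\]
The linearization of $z\xi$ is $ze$, where $e:=\tilde\xi+\xi(a+ib)$. Since $|z|>1$,
\begin{equation}\label{branch}
f(x)+\Delta f(x;d)\ge4|ze|_1+\im\tilde\xi\ge|e|-a\im\xi-b\re\xi .
\end{equation}
For a large constant $C$, the choice $b=b_0-C|\xi|$, $\tilde\xi=-ib\xi$ is feasible. It has $e=O(|\xi|^2)$, and the second branch of $h$ is inactive there. So the least value of $f(x)+\Delta f(x;\cdot)$ over the ball is at most $-b_0\re\xi+O(|\xi|^2)$. This is negative for small $\xi$, because $\re\xi\ge|\xi|/\sqrt2$.

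At a minimizer, $a$ and $b$ are bounded, so \eqref{branch} gives $e=O(|\xi|)$. Then $\tilde\xi$ and $a$ are $O(|\xi|)$, and feasibility gives $b\le b_0+O(|\xi|)$. Using \eqref{branch} once more,
\[
|e|+(b_0-b)\re\xi\le O(|\xi|^2).
\]
Hence $e=O(|\xi|^2)$ and $b=b_0+O(|\xi|)$.
\end{proof}

\begin{theorem}\label{thm:poly}
Fix the line search parameters. There is an $\eta_+>0$ such that, for each $\eta_-\in(0,\eta_+]$, the following holds whenever $\xi(x^0)\in\Sigma$ is small enough. Every Gauss-Newton sequence for \eqref{polyex} with radii in $[\eta_-,\eta_+]$ and steps from {\rm(BT)} or {\rm(WW)} has the whole circle $\Gamma$ as its set of cluster points.
\end{theorem}

\begin{proof}
Let $L$ satisfy \eqref{quad} for $f(x)\le1/4$ and $|e|\le1$. Put $\eps_0:=\min\{1,\kappa_0/(4L)\}$, and choose $\eta_+$ so that $\|d\|\le\eta_+$ implies $|d|\le\eps_0$.

Consider an iterate $x$ with $\xi\in\Sigma$ small, and its direction $d=(d_z,d_w)$. Then $b_0\le\eps_0$. By Lemma \ref{lem:tangent}, $|\tilde\xi|\le2\eps_0|\xi|$, $|d_z|^2\ge\frac34|d|^2$, and $|d_z|$ is bounded away from zero. Since $\xi(\cdot)$ is quadratic,
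\begin{equation}\label{xi}
\xi(x+td)=(1-t)\xi+t\big(\tilde\xi+t|d_z|^2\big).
\end{equation}
Thus $\xi(x+d)$ is bounded away from zero, and by \eqref{sharp} the unit step violates \eqref{A}. Lemma \ref{lem:step} shows that the returned step has $t<1$ and
\[
t|d_z|^2\ge\frac{3\kappa_0}{4L}|\Delta f(x;d)|\ge3\eps_0|\xi|>\sqrt2\,|\tilde\xi| .
\]
Therefore $\tilde\xi+t|d_z|^2\in\Sigma$, and \eqref{xi} gives $\xi(x+td)\in\Sigma$. Writing $\xi_k:=\xi(x^k)$, descent and \eqref{sharp} give $|\xi_k|\le8|\xi_0|$. So the argument applies at every iteration.

By \eqref{A} and $|d^k|\le1$, we have $f(x^k)-f(x^{k+1})\ge3\sigma_1\eps_0|\xi_k|^2$. Hence $\xi_k\to0$, and then $t_k\to0$ by \eqref{xi}. The same identity gives $\re\xi_{k+1}\ge(1-t_k)\re\xi_k>0$, so $\sum t_k=\infty$. Finally,
\[
z_{k+1}/z_k=1+t_k\big(ib_{0,k}+o(1)\big),
\]
where $b_{0,k}$ stays between two positive constants. The increments of $\arg z_k$ are therefore eventually positive, tend to zero, and have infinite sum. So every point of $\Gamma$ is a cluster point, and $\xi_k\to0$ excludes all others.
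\end{proof}

\section{Nonconvergence for Eigenvalue Minimization}

It remains to show that the exponent $1/2$ in Theorem \ref{thm:length}(c) cannot be lowered. Let $x=(u,z)\in\C\times\C$ with $z=z_1+iz_2$, let $\eps=1/100$, and consider the vector field
\[
V(z)=V_1+iV_2:=\eps\,(1-|z|^2+i)\,z,
\]
which has the unit circle as an attracting cycle. Let $S(x)$ be the complex $3\times4$ matrix with rows
\begin{gather*}
S_1=(0,-z_1,1,0),\qquad S_2=(0,-z_2,0,1),\\
S_0=(-u,1,0,0)+(1+i)(V_1S_1+V_2S_2).
\end{gather*}
It has rank three, and its kernel is spanned by $\nu=(1,u,uz_1,uz_2)^\top$. For an integer $N\ge2$ define
\begin{equation}\label{eigex}
c(x):=|u|^{2N}I-S(x)^*S(x),\qquad h:=\lambda_{\max},\qquad g:=\delta(\cdot\,|\,\{|x|\le3\}),
\end{equation}
where $h$ acts on Hermitian $4\times4$ matrices. On its domain, $f(x)=|u|^{2N}$ is a convex polynomial that does not depend on $z$. The field $V$ appears only in the model. Let $Z$ be the annulus $\frac12\le|z|^2\le\frac32$, and put $\rho:=N|u|^{2N-2}$.

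\begin{lemma}\label{lem:field}
For $z\in Z$ and small $u\ne0$, the function $\Delta f(x;\cdot)$ attains its minimum over the whole space. Every minimizer has the form $d=\rho\,(ua,b)$, where
\[
a=-1-(1+i)|V|^2+o(1),\qquad b=V+o(1),\qquad \Delta f(x;d)=-\rho^2|u|^2\big(1+|V|^2+o(1)\big)
\]
as $u\to0$, uniformly in $z\in Z$.
\end{lemma}

\begin{proof}
Let $E$ be the derivative of $S$ at $x$ in the direction $d=(d_u,d_z)$. For small $d$,
\[
\Delta f(x;d)=2\rho\re(\bar ud_u)+\Lambda,\qquad\Lambda:=\lambda_{\max}(-S^*S-S^*E-E^*S).
\]
Let $\kappa$ be the operator norm of $E$ divided by the least of the three singular values of $S$. Then $\kappa=O(|d|)$ uniformly. Put $\hat\nu:=\nu/|\nu|$. We claim that, for $\kappa<1/2$,
\begin{equation}\label{Lambda}
\frac{1-2\kappa}{1+\kappa^2}\,|E\hat\nu|^2\le\Lambda\le\frac{|E\hat\nu|^2}{1-2\kappa}.
\end{equation}
At a vector $\alpha\hat\nu+y$ with $y\perp\nu$, the Hermitian form equals $-|Sy|^2-2\re\langle Sy,\alpha E\hat\nu+Ey\rangle$, and $|Ey|\le\kappa|Sy|$. On unit vectors this is at most $-(1-2\kappa)|Sy|^2+2|Sy||E\hat\nu|$, which gives the upper bound. For the lower bound take $\alpha=1$ and $Sy=-E\hat\nu$, so that $|y|\le\kappa$.

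Write $V\cdot b:=\re(\bar Vb)$. Since $S_1\nu=S_2\nu=0$,
\[
|E\nu|^2=|d_u+(1+i)u\,(V\cdot d_z)|^2+|u|^2|d_z|^2 .
\]
Substitute $d=\rho(ua,b)$ and let $u\to0$, so that $\rho\to0$ and $|\nu|\to1$. By \eqref{Lambda},
\begin{align*}
\frac{\Delta f(x;d)}{\rho^2|u|^2}\ \longrightarrow\ {}&2\re a+|a+(1+i)V\cdot b|^2+|b|^2\\
={}&|a+1+(1+i)V\cdot b|^2+|b-V|^2-1-|V|^2,
\end{align*}
uniformly for $z\in Z$ and bounded $(a,b)$. The limit is strongly convex, uniformly in $z$, and the functions on the left are convex in $(a,b)$. Comparing their values at the minimizer of the limit and on a small sphere around it proves the lemma.
\end{proof}

\begin{theorem}\label{thm:eig}
Let $0\le\gamma<1/2$, and choose $N\ge2$ with $(N-1)/(2N-1)\ge\gamma$. There is a constant $C$ such that the following holds for $z_0\in Z$ and all sufficiently small $u_0\ne0$. Let $\{x^k\}$ be a Gauss-Newton sequence for \eqref{eigex} with $f(x^{k+1})\le f(x^k)$ and $\eta_k\ge C|u_k|^{2N-2}$ for all $k$. Then \eqref{D} holds, and $x^k$ does not converge to a stationary point.
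\end{theorem}

\begin{proof}
Suppose $z_k\in Z$ and $0<|u_k|\le|u_0|$. For a suitable $C$ the radius is inactive, so Lemma \ref{lem:field} describes $d^k=\rho_k(u_ka_k,b_k)$. We have $|d^k|=O(|u_k|^{2N-2})$, while $|\Delta f(x^k;d^k)|$ is of exact order $|u_k|^{4N-2}$. This gives \eqref{D}. With $\tau_k:=t_k\rho_k$,
\[
u_{k+1}=(1+\tau_ka_k)u_k,\qquad z_{k+1}=z_k+\tau_kb_k .
\]
On $Z$ we have $\eps^2/2\le|V|^2\le15\eps^2/8$. So for small $u_0$ we have $|a_k|\ge1$, $\im a_k<0$ and $|b_k|^2\le2\eps^2$. Hence $u_{k+1}\ne0$. Descent means $|1+\tau_ka_k|\le1$, which forces $\tau_k\le2$. Expanding $|z_{k+1}|^2$ gives
\begin{equation}\label{annulus}
\big||z_{k+1}|^2-1\big|\le(1-\eps\tau_k)\big||z_k|^2-1\big|+\eps\tau_k\big(2\eps\tau_k+o(1)\big),
\end{equation}
where $o(1)$ refers to $u_k\to0$. So $z_{k+1}\in Z$, and by induction these statements hold for all $k$.

If $\sum\tau_k<\infty$, then $u_k$ has a nonzero limit. Since $f$ is convex, its stationary points all have $u=0$. If $\sum\tau_k=\infty$, we use
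\[
z_{k+1}/z_k=1+\eps\tau_k\big(1-|z_k|^2+i+o(1)\big).
\]
For small $u_0$, the increment of $\arg z_k$ lies between $\eps\tau_k/2$ and $2\eps\tau_k\le0.04$. Thus $z_k$ goes around the annulus infinitely often in small increments, and it does not converge.
\end{proof}

\begin{corollary}
Apply {\rm(BT)} or {\rm(WW)} to \eqref{eigex} with exact directions and radii at least some $\eta_->0$, or apply {\rm(TR)} with any initial radius. For any values of the parameters, if $z_0\in Z$ and $u_0\neq0$ is small enough, then $f(x^k)\to\min f$ and $d^k\to0$, but $x^k$ does not converge. For {\rm(BT)} and {\rm(TR)} the set of cluster points is the circle $\{u=0,\ |z|=1\}$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:field}, as $u\to0$,
\[
f(x+d)-f(x)=|u|^{2N}\big(|1+\rho a|^{2N}-1\big)=(2+o(1))\,\Delta f(x;d).
\]
So (BT) and (TR) take $t_k=1$, (TR) never reduces its radius, and (WW) takes $t_k\ge1$. Theorem \ref{thm:eig} therefore applies. In each case $\Delta f(x^k;d^k)\to0$, so $u_k\to0$ and $d^k\to0$. By the proof of the theorem, $\sum\tau_k=\infty$ and $z_k$ does not converge. If $t_k=1$ for all $k$, then $\tau_k\to0$. In that case \eqref{annulus} gives $|z_k|\to1$, and the increments of $\arg z_k$ tend to zero while their sum diverges.
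\end{proof}

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{ABS} H. Attouch, J. Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BCP} J. Bolte, C.~W. Combettes, and E. Pauwels. The iterates of the Frank-Wolfe algorithm may not converge. \emph{Math. Oper. Res.}, 49, 2024.

\bibitem{BP16} J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.}, 41:442--465, 2016.

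\bibitem{BP22} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195:553--603, 2022.

\bibitem{Burke} J.~V. Burke. Descent methods for composite nondifferentiable optimization problems. \emph{Math. Program.}, 33:260--279, 1985.

\bibitem{BE} J.~V. Burke and A. Engle. Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218, 2018.

\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{Kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.

\bibitem{LT} A.~S. Lewis and T. Tian. The complexity of first-order optimization methods from a metric perspective. arXiv:2305.03208, 2023.

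\bibitem{Noll} D. Noll. Cutting plane oracles for non-smooth trust-regions. \emph{Pure Appl. Funct. Anal.}, 2020.

\bibitem{NR} D. Noll and A. Rondepierre. Convergence of linesearch and trust-region methods using the Kurdyka-{\L}ojasiewicz inequality. In \emph{Computational and Analytical Mathematics}. Springer, 2013.

\bibitem{OM} W. Ouyang and A. Milzarek. A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2106.09340, 2021.

\bibitem{Pauwels} E. Pauwels. The value function approach to convergence analysis in composite optimization. \emph{Oper. Res. Lett.}, 44:790--795, 2016.

\bibitem{RZ} R. R\'{\i}os-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

\bibitem{ZOM} H. Zeng, W. Ouyang, and A. Milzarek. A linesearch-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2602.13000, 2026.

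\end{thebibliography}

\end{document}
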